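# Super-Linear Scaling of the Bounded-Delay Capacity of Wireless LANs with Large Multi-Packet Reception Capability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The case for multi-packet reception (MPR) in wireless LANs rests on super-linear scaling: throughput divided by the MPR capability $M$ grows with $M$. The existing evidence concerns particular access schemes. This paper studies the question for the capacity, the largest load that any random-access protocol can sustain, with or without bounded delay moments. The model has Poisson arrivals and an infinite population, and a collision reveals only that it occurred.

Let a success last one time unit, a collision $\beta\le1$ units and an idle slot $\sigma\le1$ units. We prove that capacity divided by $M$ is strictly increasing for all sufficiently large $M$ whenever $\beta>2\sqrt2-2\approx0.83$. This covers the slot timing of ALOHA and of IEEE 802.11 basic access. For smaller $\beta$, the same holds over steps in $M$ larger than $0.83/\beta$. The proof places the capacity within $O(\sqrt{\ln M/M})$ of an explicit formula. The restriction to large $M$ cannot be dropped in general. As $\sigma\to0$, MPR has less capacity per unit of $M$ than single-packet reception until $M$ reaches $(1+o(1))\ln(1/\sigma)/(2\beta\sigma)$.

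## I. Introduction

### A. Motivation and Summary of Contributions

A receiver with MPR capability $M$ decodes up to $M$ simultaneous packets, at a cost in antennas or bandwidth that grows with $M$. Zhang, Liew and Chen [1] asked how much throughput such a wireless LAN (WLAN) can sustain with finite mean delay and delay jitter, and how to maximize it. They analyzed exponential backoff under a decoupling approximation. They found numerically that the optimized throughput divided by $M$ increases with $M$, at least for large $M$, and took this as a reason to deploy MPR.

Such a finding has two possible explanations. The channel itself may become more efficient as $M$ grows, or the chosen protocol may simply be wasteful when $M$ is small. To separate them, one must compare the best protocol for $M$ with the best protocol for $M+1$. The difficulty is that the best throughput is unknown even for $M=1$.

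Under the assumptions of Section I-C, we make the following contributions.

- **Super-linear scaling over all protocols.** If $\beta>2\sqrt2-2$, capacity divided by $M$ is strictly increasing for all large $M$. For every $\beta\in(0,1]$ and large $M$, it increases over any step larger than $(2\sqrt2-2)/\beta$. Both statements hold under every delay-moment requirement (Theorem 3).
- **A capacity estimate that resolves consecutive values of $M$.** For large $M$, no protocol exceeds an explicit throughput $\Lambda(M)$. A splitting protocol comes within $(\sqrt2-1+o(1))\beta^{-1}\sqrt{\ln M/M}$ of it with all delay moments bounded (Theorems 1 and 2).
- **A break-even point for carrier sensing.** As $\sigma\to0$ with $\beta$ fixed, MPR overtakes single-packet reception per unit of $M$ at $M\sim\ln(1/\sigma)/(2\beta\sigma)$ (Theorem 4).

### B. Related Work

The study of ALOHA with MPR goes back to [5]. For a fixed, optimized transmission probability and equal slot lengths, super-linear scaling was proved in [2]. It was observed numerically for carrier sensing in [2], for backoff under delay requirements in [1], and for windowed tree algorithms in [3], [4].

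Bounds over all protocols began with Pippenger [6] and Molle [7]. For $M=1$, equal slots and ternary feedback, the capacity lies between about $0.487$ and $0.568$ [9], [10]. The closest earlier work is by Tsybakov, Mikhailov and Likhanov [11], who gave upper and lower capacity bounds for general $M$. Further splitting algorithms for this channel appear in [12].

We know of no published bounds that decide the monotonicity considered here. Even a capacity formula with an unspecified $o(1)$ error would not decide it, because the margin between consecutive values of $M$ is only about $\frac12\sqrt{\ln M/M}$.

Several of our tools are borrowed. The description of protocols by tested sets, and the use of a potential function, follow [6]–[9]. Lemma 1 is a form of Harris's correlation inequality. The protocol of Section IV is a variant of first-come-first-served splitting [10] and uses the binary tree algorithm [14] as a fallback.

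### C. Assumptions

Packets arrive as a Poisson process, and each packet has its own station. Section VII-B extends the scaling result to the limit of many buffered stations.

As in [1], a slot with $X$ transmissions is idle if $X=0$, delivers all packets if $1\le X\le M$, and is a collision if $X>M$. The slot lengths are
$$T_{succ}=1,\qquad T_{coll}=\beta\in(0,1],\qquad T_{idle}=\sigma\in(0,1].$$
All stations learn the outcome of each slot and which packets were delivered. A collision reveals nothing beyond $X>M$.

### D. Organization

Section II defines protocols and sustainable throughput. Section III introduces $\Lambda(M)$. Sections IV and V prove the lower and upper bounds, and Section VI derives the scaling results. Section VII discusses RTS/CTS access, buffered stations and tree algorithms. Section VIII concludes the paper.

## II. System Model and Sustainable Throughput

### A. Protocols

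A packet is identified by its arrival time and a uniform seed in $[0,1]$, which supplies its private randomness. At load $\lambda$, the packets form a Poisson process on $[0,\infty)\times[0,1]$. The *measure* $|T|$ of a set $T$ is its prior expected number of packets.

In each slot, a protocol *tests* a measurable set $T$ of past arrival times and seeds, and all undelivered packets in $T$ transmit. The set may depend on the public history and on public randomness. If there is no collision, the arrival times and seeds of the delivered packets become public, and $T$ is *resolved*. We may assume that tests avoid resolved sets. This description includes backoff, ALOHA and splitting algorithms.

### B. Sustainable throughput

Let $B(s)$ be the backlog at time $s$. Define $C_0(M)$ as the supremum of the loads at which some protocol has
$$\liminf_{s\to\infty}\mathrm E[B(s)]/s=0 .$$
For an integer $k\ge1$, define $C_k(M)$ as the supremum of the loads at which some protocol has $\mathrm E\sum D^k=O(s)$. The sum runs over the delays $D$ of the packets arriving by time $s$. Thus $C_1$ requires bounded mean delay, and $C_2$ also requires bounded jitter. Since $\int_0^sB(u)\,du\le\sum D$, we have $C_k\le C_1\le C_0$.

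### C. What the feedback reveals

Write $\mathrm{Po}(x)$ for a Poisson variable of mean $x$, and $\pi_x(n)=e^{-x}x^n/n!$. An event is *increasing* if adding packets preserves it.

**Lemma 1.** *Given the public history, the packets in the unresolved region form a Poisson process conditioned on an increasing event. In particular, the counts $X_1,X_2$ in disjoint unresolved sets of measures $x_1,x_2$ have joint probabilities*
$$\pi_{x_1}(n_1)\,\pi_{x_2}(n_2)\,f(n_1,n_2),$$
*with $f$ nondecreasing in each argument.*

*Proof:* We use induction on the slots. A collision intersects the conditioning event with the increasing event $\{X>M\}$. Any other outcome reveals the configuration in $T$. By independence on disjoint sets, the rest is then conditioned on a section of the old event, which is again increasing.

The function $f$ is proportional to the probability of the event given the two counts. Adding a uniform point to either set shows that it is nondecreasing. ∎

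Three consequences will be used. The count $X$ in an unresolved set of measure $x$ satisfies
$$x\Pr\{X=n\}\le(n+1)\Pr\{X=n+1\}.\tag{1}$$
Its law is a mixture, over integers $\nu\ge0$, of the laws of $\mathrm{Po}(x)$ conditioned to be at least $\nu$. Finally, given $X_1$, the count $X_2$ stochastically dominates $\mathrm{Po}(x_2)$.

Let $V(s)$ be the measure resolved by the slots that start before time $s$. An unresolved set contains on average at least as many packets as its measure. Hence
$$\mathrm E[V(s)]\ge\lambda s-\mathrm E[B(s)].\tag{2}$$

## III. A Reference Throughput

Unless stated otherwise, $\beta$ is fixed, asymptotics refer to $M\to\infty$, and estimates are uniform in $\sigma$ and $k$. Put
$$t=\sqrt{\ln M},\qquad\Delta=t\sqrt M,\qquad\theta=t/\sqrt M,\qquad p(x)=\Pr\{\mathrm{Po}(x)>M\}.$$
Note that $\theta\Delta=t^2$, so $1/\Delta=o(\theta)$. Define
$$\Lambda=\Lambda(M)=\max_{0\le y\le x\le M}\frac{x-(x-y)p(x)}{1+\beta p(x)+\beta p(y)}.\tag{3}$$
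This is the rate of an idealized scheme that tests a set of measure $x$, falls back to a subset of measure $y$ after a collision, and pays for at most two collisions. Equivalently,
$$I(x,y):=x-\Lambda-(x-y)p(x)-\beta\Lambda\big(p(x)+p(y)\big)\le0\tag{4}$$
for $0\le y\le x\le M$, with equality at a maximizer.

**Lemma 2.**

(a) *$\Lambda=M-(1+o(1))\Delta$.*

(b) *A maximizer $(x,y)$ of (3) satisfies $x=M-(1+o(1))\Delta$ and $y=M-(\sqrt2+o(1))\Delta$. Moreover,*
$$p(x)\sim\frac1{\beta\Delta},\qquad\pi_x(M)\sim\theta\,p(x),\qquad p(y)=O(\Delta^{-2}).$$

(c) *$\Lambda(M+1)\ge\Lambda(M)+1-(\tfrac12+o(1))\theta$.*

The proof is given in Appendix A.

## IV. Delay Analysis of a Splitting Protocol

### A. Protocols that work in epochs

Order the unresolved arrivals by time, and use the measure from the oldest point as coordinate. An *epoch* is a fixed procedure that ends with an interval $[0,V]$ resolved and nothing beyond $V$ tested. Let $L$ be its duration.

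**Lemma 3.** *Suppose that $0<v_{\min}\le V\le m$ for constants $v_{\min},m$, and that $L$ has a finite exponential moment. Then $C_k(M)\ge\mathrm E[V]/\mathrm E[L]$ for every $k$.*

*Proof:* Let $\lambda<\mathrm E[V]/\mathrm E[L]$. Start an epoch when the unresolved measure is at least $m$, and otherwise leave slots idle. Since $V$ is a stopping time along the arrival axis, the pairs $(V_n,L_n)$ are i.i.d.

The unresolved measure $\ell_n$ at the start of epoch $n$ is independent of $(V_n,L_n)$, and
$$\ell_{n+1}\le\max(\ell_n+\lambda L_n-V_n,\;m+\lambda).$$
For small $\eta>0$ we have $\mathrm Ee^{\eta(\lambda L-V)}<1$. Therefore $\sup_n\mathrm Ee^{\eta\ell_n}<\infty$.

Epoch $n$ delivers at most a $\mathrm{Po}(m)$ number of packets, each with delay at most $\ell_n/\lambda+L_n$. All arrivals up to time $s$ are served in the first $\lambda s/v_{\min}+1$ epochs. The Cauchy–Schwarz inequality gives $\mathrm E\sum D^k=O(s)$. ∎

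*Binary splitting* tests an interval and, after a collision, treats both halves recursively. Halving an interval with at least two packets puts packets in both halves with probability at least $1/2$. With $n$ packets, this can happen at most $n-1$ times. The number of collisions is therefore dominated by a sum of $(n-1)^+$ independent geometric variables of mean $2$. For a Poisson number of packets, the duration has a finite exponential moment.

### B. The protocol

Let $(x,y)$ maximize (3), and put $z=M-10\Delta$. An epoch has three steps.

1. Test $[0,x]$. Stop if there is no collision.
2. Test $[0,y]$. If there is no collision, test $[y,y+x]$, and stop if that test does not collide either.
3. Let $u\in\{0,y\}$ be the oldest unresolved point. Resolve $[u,u+z]$ and $[u+z,u+2z]$ by binary splitting, and stop.

For large $M$ we have $2z\ge x$, so Lemma 3 applies. Let $\underline\Lambda(M)=\mathrm E[V]/\mathrm E[L]$, where we overestimate $L$ by giving idle slots length $1$.

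**Theorem 1.** *For large $M$ and every $k$,*
$$C_k(M)\ge\underline\Lambda(M)\ge\Lambda(M)-\big(\sqrt2-1+o(1)\big)\,\theta/\beta .$$

*Proof:* Only the second inequality remains. Let $p_1=p(x)$ and $p_2=p(y)$. These are the probabilities that the first and second tests are made and collide. Let $p_3$ be the corresponding probability for $[y,y+x]$.

Put $\delta=x-y\sim(\sqrt2-1)\Delta$. Let $J$ be the count in $[y,x]$, and let $g(j)=\Pr\{\mathrm{Po}(y)>M-j\}$. Given $J$, the counts in $[0,x]$ and $[y,y+x]$ are independent. Thus $p_1=\mathrm Eg(J)$ and $p_3\le\mathrm E[g(J)^2]$. The Poincaré inequality for the Poisson law gives
$$\mathrm{Var}\,g(J)\le\delta\,\mathrm E\big[(g(J+1)-g(J))^2\big]=\delta\,\mathrm E\big[\pi_y(M-J)^2\big].$$

On $|J-\delta|\le M^{1/3}$, consecutive values of $\pi_y(M-J)$ have ratio $1+O(\theta)$. So this quantity varies there by a factor $1+o(1)$. The complementary event has probability smaller than any power of $1/M$. Since $\mathrm E\pi_y(M-J)=\pi_x(M)\sim\theta p_1$, we obtain
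$$p_3\le p_1^2\big(1+(1+o(1))\delta\theta^2\big)=O(\Delta^{-2}).\tag{5}$$

We now estimate $\mathrm E[V-\Lambda L]$. Step 3 is reached with probability $p_2+p_3=O(\Delta^{-2})$. Without a further collision it contributes $2(z-\Lambda)=O(\Delta)$. Since $p(z)=M^{-50+o(1)}$, further collisions contribute $O(M^{-20})$ in expectation, by the Cauchy–Schwarz inequality. Hence
$$\mathrm E[V-\Lambda L]\ge I(x,y)+p_1(x-\Lambda)-\beta\Lambda p_3-O(1/\Delta).$$
Here $I(x,y)=0$, which also implies $x-\Lambda\ge\beta\Lambda p_1$. By (5) and Lemma 2,
$$\mathrm E[V-\Lambda L]\ge-(1+o(1))\beta\Lambda p_1^2\delta\theta^2-O(1/\Delta)=-\big(\sqrt2-1+o(1)\big)\theta/\beta .$$
Finally, $\mathrm E[L]\ge1-p_1$. ∎

## V. An Upper Bound for All Protocols

**Theorem 2.** *For all sufficiently large $M$, $C_0(M)\le\Lambda(M)$.*

A general protocol may combine pieces of many collided sets in one test. The proof reduces every such test to a three-parameter family, for which the following inequality is proved in Appendix B.

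**Lemma 4.** *There are $a=1/\sqrt2+o(1)$ and $c=(1-1/\sqrt2+o(1))\theta$ such that the following holds for large $M$. Put $b=1-a-c$, and let $x=x_1+x_2\in[M/2,2M]$. Let $X_1$ be $\mathrm{Po}(x_1)$ conditioned to be at least $\nu$, with $\nu=0$ if $x_1=0$. Let $X_2$ be an independent $\mathrm{Po}(x_2)$, and put $X=X_1+X_2$. Then*
$$F:=\mathrm E\big[(aX+bx-\Lambda)\mathbf 1_{\{X\le M\}}\big]+cx_2-\beta\Lambda\Pr\{X>M\}\le-M^{-2}.\tag{6}$$

*Proof of Theorem 2:* Whenever a test of measure at most $2M$ collides, *mark* the tested set. Let $K$ be the marked unresolved set, and let $X(K)$ be its packet count. Define
$$\Psi=aX(K)-(a+c)|K|.$$
Give each slot the score
$$W=(\text{measure resolved})-(\text{increase in }\Psi)-\Lambda\cdot(\text{slot length}).$$
We show that $\mathrm E[W]\le0$ given any history.

Let the marked and unmarked parts of the test have measures $x_1,x_2$ and counts $X_1,X_2$. Let $x$ and $X$ be the totals, and let $\tau$ be the slot length.

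*Case (i): $x>2M$.* A collision scores $-\beta\Lambda$. Any other outcome scores at most $x+M$, and Lemma 1 gives $\Pr\{X\le M\}\le e^{-x/8}$. So $\mathrm E[W]\le0$.

In the remaining cases,
$$W=\begin{cases}x+aX_1-(a+c)x_1-\Lambda\tau,&X\le M,\\-aX_2+(a+c)x_2-\beta\Lambda,&X>M.\end{cases}$$
Equivalently, $W=W'-a(X_2-x_2)$, where
$$W'=(aX+bx)\mathbf 1_{\{X\le M\}}+cx_2-\Lambda\tau .$$

*Case (ii): $x\le(1-\beta/2)M$.* Lemma 1 gives $\mathrm E[X_2]\ge x_2$, so $\mathrm E[W]\le\mathrm E[W']$. If $X=0$, then $W'\le x$. Otherwise $W'\le-1$ for large $M$, because $\Lambda\sim M$ and $c\to0$. Since $\Pr\{X=0\}\le e^{-x}$, we get
$$\mathrm E[W']\le(1+x)e^{-x}-1\le0 .$$

*Case (iii): $(1-\beta/2)M<x\le2M$.* For fixed $X_1$, the score $W$ is nonincreasing in $X_2$. Within each of the two ranges this is clear, since $\sigma\le1$. From $X=M$ to $X=M+1$, the score drops by
$$bx+a(M+1)-(1-\beta)\Lambda>0 .$$
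By Lemma 1, replacing $X_2$ by an independent $\mathrm{Po}(x_2)$ can only raise $\mathrm E[W]$. After the replacement, $\mathrm E[W]=\mathrm E[W']$. The law of $X_1$ is a mixture of the laws in Lemma 4. For each of them, $\mathrm E[W']\le F+\Lambda e^{-x}<0$, where the last term accounts for idle slots.

Now sum over the boundedly many slots that start before time $s$. Their total length is at most $s+1$. The potential starts at $0$ and ends at no more than $B(s)$. With (2),
$$\lambda s\le\Lambda\,(s+1)+2\,\mathrm E[B(s)].\tag{7}$$
Dividing by $s$ proves the theorem. ∎

## VI. Super-Linear Scaling of Sustainable Throughput

### A. Large MPR capability

**Theorem 3.** *For every $\beta\in(0,1]$ there is an $M_0$ such that*
$$\frac{C_k(M+j)}{M+j}>\frac{C_0(M)}{M}\ge\frac{C_k(M)}M$$
*for all $M\ge M_0$, all integers $j>(2\sqrt2-2)/\beta$, all $\sigma\in(0,1]$ and all $k\ge0$. In particular, if $\beta>2\sqrt2-2$, then $C_k(M)/M$ is strictly increasing for $M\ge M_0$.*

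*Proof:* For fixed $j$, Theorem 1 and Lemma 2(c) give
$$\underline\Lambda(M+j)\ge\Lambda(M)+j-\Big(\frac j2+\frac{\sqrt2-1}\beta+o(1)\Big)\theta .$$
Lemma 2(a) gives $j\Lambda(M)/M=j-(j+o(1))\theta$. Therefore
$$\underline\Lambda(M+j)-\frac{M+j}M\Lambda(M)\ge\Big(\frac j2-\frac{\sqrt2-1}\beta+o(1)\Big)\theta .\tag{8}$$

Let $j_0$ be the least integer exceeding $(2\sqrt2-2)/\beta$. For large $M$, the right side of (8) is positive for all $j_0\le j<2j_0$. Theorems 1 and 2 then prove the claim for these $j$. Every larger $j$ is a sum of such steps. ∎

*Remark 1.* The basic-access parameters of [1] give $\beta\approx0.97$, so $j=1$ is allowed. For large $M$, a receiver of capability $M+1$ with all delay moments bounded is then more efficient than a receiver of capability $M$ with no delay requirement.

*Remark 2.* In the large-population approximation of [1], backoff with factor $r$ must sustain its load at both collision probabilities $1/r$ and $r^{-(k+1)}$. The first throughput is within $O(\Delta)$ of $M$ only if $1/r=O(\theta)$. By Lemma 5(a) below, the second is then at most $M-(\sqrt{k+1}-o(1))\Delta$. In contrast, $C_k(M)=M-(1+o(1))\Delta$ for every $k$. The factor $\sqrt{k+1}$ predicted by that approximation is therefore avoidable.

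### B. The break-even point under carrier sensing

**Theorem 4.** *Fix $\beta\in(0,1]$ and $\varepsilon\in(0,1)$, and let $M^*=\ln(1/\sigma)/(2\beta\sigma)$. For all sufficiently small $\sigma$ and all $k$,*
$$C_k(M)/M<C_k(1)\quad\text{if }2\le M\le(1-\varepsilon)M^*,$$
$$C_k(M)/M>C_k(1)\quad\text{if }M\ge(1+\varepsilon)M^*.$$

*Proof:* Define the *loss* of a slot as $M$ times its length, minus the number of packets delivered. Suppose that every test of measure $x$ has conditional expected loss at least $\kappa x\Pr\{X\le M\}$. Summing over slots and using (2) gives
$$M(s+1)\ge(1+\kappa)\big(\lambda s-\mathrm E[B(s)]\big).$$
Hence $C_0(M)\le M/(1+\kappa)$.

*The case $M=1$.* By Lemma 1, it suffices to consider $\mathrm{Po}(x)$ conditioned to be at least $\nu$. For $\nu\ge2$ there is nothing to prove. For $\nu=1$, any $\kappa\le\beta/2$ works. For $\nu=0$, we may take
$$\kappa=\inf_{x>0}\frac{\sigma+\beta x^2/2}{x+x^2}\sim\sqrt{2\beta\sigma}\qquad(\sigma\to0).$$

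For a matching protocol, test a window of measure $x=\sqrt{2\sigma/\beta}$. After a collision, cut it into $n=\lceil\sigma^{-1/2}\rceil$ equal parts and resolve each by binary splitting. The expected duration is at most
$$x+\sigma+\tfrac12x^2(\beta+n\sigma)+O(x^2/n)=x+(2+o(1))\sigma .$$
With Lemma 3, this proves $1-C_k(1)\sim\sqrt{2\beta\sigma}$.

*The case $M\ge2$.* The loss is at least $\beta$ whenever $X\notin\{0,M\}$. Apply (1) to each term $x\Pr\{X=n\}$ with $n\le M$ and $n\ne M-1$. For $n=M-1$, use $x\le1+x^2$ and apply (1) twice. This gives
$$x\Pr\{X\le M\}\le(M+1)^2\Pr\{X\notin\{0,M\}\}.$$
So $\kappa=\beta/(M+1)^2$ works for every $\sigma$. For small $\sigma$, this settles any bounded range of $M$.

For large $M$, Theorems 1 and 2 give $1-C_k(M)/M\sim\theta$ uniformly in $\sigma$. The quantity $\theta$ decreases in $M\ge3$. At $M=(1\pm\varepsilon)M^*$ it is asymptotic to $\sqrt{2\beta\sigma/(1\pm\varepsilon)}$. Comparison with $1-C_k(1)$ completes the proof. ∎

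## VII. Discussions

### A. RTS/CTS access with stored requests

In the RTS/CTS model of [1], decoded requests are granted at once and $\beta$ is small. Theorem 3 then applies only in steps larger than one.

Unit steps are recovered if the access point may store requests. Let every busy request slot have length $\rho<1$, and every idle one length $\sigma\le\rho$. Let a data slot of length $1-\rho$ serve up to $M$ stored requests. With $\Lambda$ and $\underline\Lambda$ evaluated at $\beta=1$, the capacity $C_k^{R}$ satisfies, for large $M$,
$$\frac{\rho M}{\Lambda(M)}+1-\rho\le\frac M{C_k^{R}(M)}\le\frac{\rho M}{\underline\Lambda(M)}+1-\rho .$$

The left inequality follows by summing the scores of Section V over request slots and adding the data time. For the right inequality, run $n$ epochs, serve their requests in as few data slots as possible, and treat the whole as one epoch in Lemma 3. Then let $n\to\infty$. By (8), $C_k^{R}(M)/M$ is strictly increasing for large $M$.

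### B. Buffered stations

Consider $N$ stations, each with Poisson arrivals of rate $\lambda/N$. In each slot, a backlogged station may send one packet with an arbitrary header, and decoded headers are public. Let $\widehat C(M)$ be the supremum of the loads at which the mean delay can be bounded uniformly over all large $N$.

**Proposition 1.** *For large $M$, $\underline\Lambda(M)\le\widehat C(M)\le\Lambda(M)$. Hence the scaling in Theorem 3 also holds for $\widehat C$.*

*Proof:* For the lower bound, use the protocol of Section IV. A station with several packets in the tested interval sends one and reports the others in its header. Those packets then receive reserved slots. An epoch differs from the original with probability $O(1/N)$, and its duration has an exponential moment bounded uniformly in $N$. The proof of Lemma 3 therefore applies uniformly for large $N$.

For the upper bound, fix $s$. Bounded mean delay gives a constant $b_0$, independent of $N$ and $s$, and a time $s_0$ with
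$$\mathrm E[B(s_0)]+\mathrm E[B(s_0+s)]\le b_0 .$$
Condition on all protocol randomness and all arrivals before $s_0$.

With probability $1-O(1/N)$, the arrivals in $(s_0,s_0+s]$ occur at distinct stations that were empty at $s_0$. On this event, the system agrees with an infinite-population protocol for the new packets, in which a known number of old packets also transmits in each slot. Lemma 1 holds for that protocol.

In slots where an old packet transmits, mark nothing. If $x>2M$, Case (i) still applies. Otherwise a collision has a negative score, while a success scores at most $3M$ and removes an old packet. So (7) acquires an extra term of at most $3Mb_0$. The exceptional event changes the expected backlog by $o(1)$ as $N\to\infty$. Hence
$$\lambda s\le\Lambda\,(s+1)+(3M+2)b_0 .$$
Letting $s\to\infty$ gives $\lambda\le\Lambda$. ∎

### C. Tree algorithms for every $M$

For equal slot lengths, the trend observed in [3], [4] can be proved for every $M$. Consider a windowed algorithm on a fixed splitting tree. Node $i$ holds a fraction $w_i$ of the window, and its collision costs $d_i$ further slots. The binary tree has $d_i=2$, and the version with interference cancellation in [4] has $d_i=1$.

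A window of measure $x$ takes expected time
$$L_M(x)=1+\sum_id_i\Pr\{G_{M+1}\le w_ix\},$$
where $G_n$ is a gamma variable of shape $n$. The maximum throughput is $S(M)=\sup_xx/L_M(x)$.

**Proposition 2.** *For every such tree, $S(M)/M$ is nondecreasing for $M\ge1$.*

*Proof:* The variable $G_{M+1}$ has the law of $UG_{M+2}$, where $U$ is an independent $\mathrm{Beta}(M+1,1)$ variable. Since $\mathrm E[1/U]=(M+1)/M$,
$$L_M(x)=\mathrm E[L_{M+1}(x/U)]\ge\frac{M+1}M\cdot\frac x{S(M+1)}.$$
Rearranging and maximizing over $x$ proves the claim. ∎

## VIII. Conclusions

In the Poisson model with $\beta>2\sqrt2-2$, super-linear scaling at large $M$ holds after optimization over all protocols, under every delay-moment requirement. With short idle slots, however, MPR needs a large $M$ to match single-packet reception per unit cost.

Three questions remain open. Our argument gives no explicit value of $M_0$. It does not decide whether capacity per unit of $M$ increases from $M=1$ onward when slots are equal. For $\beta\le2\sqrt2-2$ with immediate grants, it does not give monotonicity in unit steps.

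## Appendix A: Poisson Estimates and Proof of Lemma 2

Let $\varphi$ and $Q$ be the standard normal density and upper tail, and let $h=\varphi/Q$. The expansion of the Mills ratio gives $h(v)\sim v$, $h'(v)\to1$ and $h''(v)=O(v^{-3})$ as $v\to\infty$.

We use the following bound from [13]. For $x>0$ and integers $n\ge1$,
$$Q(r(n))\le\Pr\{\mathrm{Po}(x)\ge n\}\le Q(r(n-1)),\tag{9}$$
where $r(n)=\operatorname{sgn}(n-x)\sqrt{2(n\ln(n/x)-n+x)}$.

**Lemma 5.**

(a) *If $x/M\to w>0$ and $(\nu-x)^+/\Delta\to\xi$, then $\Pr\{\mathrm{Po}(x)\ge\nu\}=M^{-\xi^2/(2w)+o(1)}$.*

(b) *If $x\sim M$ and $\Pr\{\mathrm{Po}(x)\ge\nu\}=Q(v)$ with $0\le v=O(t)$, then*
$$\mathrm E[\mathrm{Po}(x)-x\mid\mathrm{Po}(x)\ge\nu]=\frac{x\pi_x(\nu-1)}{Q(v)}=\sqrt x\,h(v)+\frac{v^2}6+O(1).$$

(c) *If $p(x)=Q(v)$ with $0\le v=O(t)$, then $x=M-v\sqrt M+v^2/3+O(1)$. If also $v\to\infty$, then $\pi_x(M)/p(x)\sim v/\sqrt M$.*

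*Proof:* Part (a) follows by expanding $r$ in (9). For $z\ge0$, the inverse function satisfies
$$r^{-1}(z)=x+z\sqrt x+z^2/6+O(z^3/\sqrt x).$$
Couple $\mathrm{Po}(x)$ with a standard normal $Z$ by quantiles. By (9), $|\mathrm{Po}(x)-r^{-1}(Z)|\le1$ on $Z\ge0$. The event $\{\mathrm{Po}(x)\ge\nu\}$ is $\{Z>v\}$.

Part (b) now follows from $\mathrm E[Z\mid Z>v]=h(v)$ and $\mathrm E[Z^2\mid Z>v]=v^2+O(1)$. For (c), solve $M=r^{-1}(v)+O(1)$ for $x$, and apply (b) with $\nu=M+1$. ∎

Let $v_0>0$ solve $\beta\sqrt M\varphi(v_0)=1$. Then $v_0\sim t$ and $Q(v_0)\sim1/(\beta\Delta)$. Put $H(x)=x/(1+\beta p(x))$.

**Lemma 6.** *If $x\le M$ and $H(x)\ge\Lambda-O(t^2)$, then $p(x)=Q(v)$ with $(v-v_0)^2=O(t/\sqrt M)$.*

*Proof:* Choose $x_0$ with $p(x_0)=Q(v_0)$. Evaluating (3) at $(x_0,M-2\Delta)$ gives
$$\Lambda\ge H(x_0)-O(1)=M-(1+o(1))\Delta .$$
The hypothesis therefore implies $M-x=O(\Delta)$ and $p(x)=O(\theta)$. By Lemma 5(c),
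$$H(x)=M-\sqrt M\chi(v)+O(t^2),\qquad\chi(v)=v+\beta\sqrt M\,Q(v).$$
The same formula holds at $x_0$. So $\chi(v)-\chi(v_0)=O(t^2/\sqrt M)$.

The function $\chi$ is convex on $[0,\infty)$ and is minimized at $v_0$. On $|v-v_0|\le1/t$, its second derivative is of exact order $t$. The claim follows. ∎

*Proof of Lemma 2:* A maximizer has $H(x)\ge\Lambda$. Lemmas 5 and 6 give the statements about $x$. Part (a) follows from $\Lambda\le x$ and the lower bound just obtained.

The number $y$ maximizes the concave function $yp(x)-\beta\Lambda p(y)$ on $[0,x]$. Its derivative is positive at $0$ and negative at $x$. Therefore
$$\pi_y(M)=\frac{p(x)}{\beta\Lambda}=M^{-3/2+o(1)}.$$
Stirling's formula gives $M-y\sim\sqrt2\Delta$. Lemma 5(c) then gives $p(y)=O(\Delta^{-2})$.

For (c), let $\eta=(M+1)/x-1\sim\theta$ and $\zeta=\ln(1+\eta)/\eta\ge1-\eta/2$. For $s\ge x$ we have $\pi_s(M+1)\le\pi_x(M+1)e^{\eta(s-x)}$. Hence
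$$\Pr\{\mathrm{Po}(x+\zeta)>M+1\}=p(x)-\pi_x(M+1)+\int_x^{x+\zeta}\pi_s(M+1)\,ds\le p(x).$$
Using $(x+\zeta,y)$ in the definition of $\Lambda(M+1)$ gives $\Lambda(M+1)\ge\Lambda(M)+\zeta-O(1/\Delta)$. ∎

## Appendix B: Proof of Lemma 4

### Step 1: Choice of $a$ and $c$

For $v\sim t$, define
$$\omega(v)=\min_{z\ge0}\Big[z+\beta\sqrt M\,\frac{Q(z)}{Q(v)}\Big].$$
The minimizer $z(v)$ satisfies $\beta\sqrt M\varphi(z)=Q(v)$. Thus $z(v)\sim\sqrt2\,t$ and $z'(v)=h(v)/z(v)$. Differentiation gives
$$\omega'(v)=\frac{h(v)}{h(z(v))},\qquad\omega''(v)\sim\frac1{2\sqrt2\,t}.$$

Set $a=\omega'(v_0)/h'(v_0)$ and $\psi=\omega-ah$. Then $a\to1/\sqrt2$ and $\psi(v_0)\sim t/\sqrt2$. Since $\psi'(v_0)=0$ and $\psi''\sim\omega''$,
$$0\le\psi(v)-\psi(v_0)\le(v-v_0)^2/t\qquad\text{whenever }v\sim t.\tag{10}$$

Let $\gamma=3/(2\sqrt2)-1>0$, and define $c$ by
$$M-\Lambda-cM-\sqrt M\psi(v_0)+\Big(\frac23+\frac a6\Big)t^2=1.2\,\gamma t^2.\tag{11}$$
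Then $c\sim(1-1/\sqrt2)\theta$. For $v\sim t$, it follows that
$$\frac{ah(v)}{2\sqrt M}-c\sim\gamma\theta.\tag{12}$$
Any constant strictly between $1$ and $\sqrt2$ could replace $1.2$.

### Step 2: Only two kinds of test can be critical

Suppose that $F>-M^{-2}$ for some parameters along a sequence $M\to\infty$. Put
$$P=\Pr\{X>M\},\qquad d=\mathrm E[X_1]-x_1,\qquad A(x)=bx+aM-(1-\beta)\Lambda .$$
Expanding (6) gives
$$F=x-\Lambda+ad-cx_1-A(x)P-a\,\mathrm E(X-M)^+.\tag{13}$$

Definition (6) also gives
$$F\le b(1-P)(x-M)-\beta\Lambda P+O(\Delta).$$
Since $X$ dominates $\mathrm{Po}(x)$, we have $(1-P)(x-M)\le\mathrm E|\mathrm{Po}(x)-x|\le\sqrt x$. Thus $F\ge-1$ implies
$$P=O(\theta),\qquad0\le M-x=O(\Delta),\qquad A(x)=\beta M+O(\Delta).\tag{14}$$

Next, $\nu+x_2\le M+O(\sqrt M)$, since otherwise Chebyshev's inequality would give $P\ge1/2$. We also have $d=(\nu-x_1)^++O(\sqrt M)$. To see this, compare with $\nu=\lfloor x_1\rfloor$, where the conditioning event has probability at least $1/2$. The conditional mean is nondecreasing in $\nu$, and by log-concavity the mean overshoot above $\nu$ is nonincreasing.

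We may therefore pass to a subsequence along which
$$(M-x)/\Delta\to\xi,\qquad x_1/M\to w,\qquad d/\Delta\to\alpha .$$
Dividing (13) by $\Delta$ yields
$$\xi\le1-w+\frac{\alpha+w}{\sqrt2}-\beta\limsup\frac P\theta.\tag{15}$$

For $\kappa\in[0,1]$ and small $\varepsilon>0$, Lemma 5(a) gives
$$\Pr\Big\{X_1\ge x_1+\Big(\sqrt{\alpha^2+w\kappa(1-\varepsilon)}-\varepsilon\Big)\Delta\Big\}\ge M^{-\kappa(1-\varepsilon)/2+o(1)},$$
$$\Pr\Big\{X_2\ge x_2+\Big(\sqrt{(1-w)(1-\kappa)(1-\varepsilon)}-\varepsilon\Big)\Delta\Big\}\ge M^{-(1-\kappa)(1-\varepsilon)/2+o(1)}.$$
If $w=0$, the first bound follows instead from $X_1\ge\nu$, Poisson domination and Chebyshev's inequality. If $w=1$, the second follows from Chebyshev's inequality.

The product of the two bounds is much larger than $P=O(\theta)$. So the two events together cannot force a collision. Letting $\varepsilon\to0$, we obtain
$$\xi\ge f(\kappa):=\sqrt{\alpha^2+w\kappa}+\sqrt{(1-w)(1-\kappa)}\qquad(0\le\kappa\le1).$$

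Now $f(w)=1-w+\sqrt{\alpha^2+w^2}$. Comparison with (15) forces $\alpha=w$, $\xi=f(w)$ and $P=o(\theta)$. If $0<w<1$, then $f'(w)=1/(2\sqrt2)-1/2\ne0$, which contradicts $\xi\ge\max f$. Hence
$$(w,\alpha,\xi)=(1,1,\sqrt2)\qquad\text{or}\qquad(w,\alpha,\xi)=(0,0,1).$$

### Step 3: The case $(1,1,\sqrt2)$

Write $p(x)=Q(z)$ and $\Pr\{\mathrm{Po}(x_1)\ge\nu\}=Q(v)$. Then $z\sim\sqrt2\,t$ and $v\sim t$.

Before conditioning on $X_1\ge\nu$, and given $X>M$, the count $X_1$ dominates a $\mathrm{Bin}(M+1,x_1/x)$ variable. That variable has variance $o(M)$, and its mean exceeds $\nu$ by $(\sqrt2-1+o(1))\Delta$. Bernstein's inequality gives
$$P=(1-o(1/M))\,Q(z)/Q(v).$$
By (14), $P=o(\theta)$ and Lemma 5(c),
$$x-A(x)P\le M-\sqrt M\,\omega(v)+\big(\tfrac23+o(1)\big)t^2 .$$

Use Lemma 5(b), the inequality $\sqrt{x_1}\le\sqrt M-(M-x_1)/(2\sqrt M)$, and (12). They give
$$ad-cx_1\le a\sqrt Mh(v)-cM+\big(\tfrac a6+o(1)\big)t^2-(\gamma+o(1))\theta(M-x_1).$$
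Since $M-x_1\ge M-x\sim\sqrt2\Delta$, equations (10), (11) and (13) yield
$$F\le\big(1.2-\sqrt2+o(1)\big)\gamma t^2 .$$
This contradicts $F>-M^{-2}$.

### Step 4: Reduction of the case $(0,0,1)$ to a Poisson test

Here $x=M-(1+o(1))\Delta$, $x_1=o(M)$ and $d=o(\Delta)$. Let $F_0(x)$ be the value of $F$ for $x_1=\nu=0$, and put $u=(ad-cx_1)^+=o(\Delta)$. We claim that
$$F\le F_0(x+u)+M^{-3}.\tag{16}$$
If $u=0$, this follows from (13) and stochastic domination. Assume $u>0$.

Let $s=1.01\,a\theta$ and $n_*=\lceil x_1+\Delta/5\rceil$. Define
$$g(n)=\Pr\{X_2>M-n\},\qquad g_s(n)=e^{s\min(n,n_*)}.$$
For $n<n_*$,
$$\frac{g(n+1)}{g(n)}\ge\frac{M+1-n}{x_2}\ge1+(0.8+o(1))\theta\ge e^s .$$
So $g/g_s$ is nondecreasing. Under the law proportional to $g_s\pi_{x_1}$, it is positively correlated with $\mathbf 1_{\{n\ge\nu\}}$. This fact and Jensen's inequality give
$$\frac P{p(x)}\ge\frac{\mathrm Eg_s(X_1)}{\mathrm Eg_s(\mathrm{Po}(x_1))}\ge\exp\Big(sd-x_1(e^s-1-s)-s\,\mathrm E(X_1-n_*)^+\Big).$$

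We have $\nu\le x_1+o(\Delta)$. Above $x_1+\Delta/10$, consecutive probabilities of $X_1$ have ratio at most $x_1/(x_1+\Delta/10)$. Since $x_1=o(M)$, this gives $\mathrm E(X_1-n_*)^+\le M^{-5}$ for large $M$. Also, because $1.01/4<1-1/\sqrt2$,
$$sd-x_1(e^s-1-s)=1.01\,\theta\Big(ad-\big(\tfrac{1.01}4+o(1)\big)\theta x_1\Big)\ge1.01\,\theta u .$$
Therefore
$$P\ge(1-M^{-5})\,p(x)\,e^{1.01\theta u}.\tag{17}$$

Let $m(x)=\mathrm E(\mathrm{Po}(x)-M)^+$. On $[x,x+u]$, Lemma 5(c) gives $(\ln p)'\sim\theta$ and $m'\le2p$. Hence
$$\begin{aligned}A(x+u)p(x+u)+a\big(m(x+u)-m(x)\big)&\le\big(A(x)+3u\big)p(x+u)\\&\le A(x)p(x)e^{(1+o(1))\theta u}\\&\le A(x)P+M^{-3},\end{aligned}$$
where the last step uses (17). Together with (13) and $\mathrm E(X-M)^+\ge m(x)$, this proves (16).

### Step 5: Poisson tests

Rename $x+u$ as $x$. Then $x=M-(1+o(1))\Delta$ and $F_0(x)>-2M^{-2}$. Put
$$d_x=\mathrm E[\mathrm{Po}(x)-x\mid\mathrm{Po}(x)>M].$$
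Equation (13) becomes
$$F_0(x)=x-\Lambda-\beta\Lambda p(x)-p(x)\big(x-\Lambda+ad_x-cx\big).$$

By (14), $p(x)=O(\theta)$, so the last term is $O(t^2)$. Thus $H(x)\ge\Lambda-O(t^2)$. Write $p(x)=Q(v)$. Lemma 6 and (10) give
$$\sqrt M\big(\psi(v)-\psi(v_0)\big)=O(1).$$

Choose $y<x$ with $p(y)=Q(z(v))$. Subtracting $I(x,y)$, which is nonpositive by (4), we obtain
$$\frac{F_0(x)}{p(x)}\le\Lambda-y+\beta\Lambda\frac{p(y)}{p(x)}-(ad_x-cx).$$
Lemma 5 and (12), with $\Lambda\le M$ and $M-x\sim\Delta$, give
$$-y+\beta\Lambda\frac{p(y)}{p(x)}\le-M+\sqrt M\,\omega(v)-\big(\tfrac23+o(1)\big)t^2,$$
$$ad_x-cx=a\sqrt Mh(v)-cM+\big(\tfrac a6-\gamma+o(1)\big)t^2 .$$
By (11),
$$F_0(x)\le\big(1-1.2+o(1)\big)\gamma t^2p(x).$$
Since $p(x)\sim1/(\beta\Delta)$, this contradicts $F_0(x)>-2M^{-2}$. Both cases of Step 2 are excluded, and Lemma 4 follows. ∎
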